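# Who Bears the Harm? Sharp Bounds on Repeated Counterfactual Harm in Finite Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harm-aware reinforcement learning controls how often, on average, a policy's action gives a worse outcome than a reference action would have. This average does not reveal whether harm is spread over everyone or falls repeatedly on the same people. We determine what Markov, unconfoundedness and one-step copula assumptions imply about this question, for finitely many states and actions with irreducible dynamics. For stationary policies that are deterministic, or that give the reference action positive probability in every state, we characterize all possible long-run distributions of an individual's harm frequency. In the long run, the worst-case harm to the most harmed fraction $\alpha$ is an additive cost, and this cost depends on whether the policy randomizes. When the potential outcomes have maximal correlation below one, solving one ordinary decision process and adding a little randomization optimizes return penalized by this worst-case harm, among all policies, to within $O(T^{-1/3})$ over horizon $T$. In an explicit example this rate cannot be improved and every deterministic policy loses a constant. For finite outcome sets with full-support joint laws, we also obtain the exact worst-case tail exponent, which does not depend on the copula.

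## 1. Introduction

Reinforcement learning (RL) is increasingly used to plan long sequences of treatments for the same person. A policy with a high expected return can still make many decisions that turn out worse than standard care would have. Li, Wu and Shi (2026) address this problem in Markov decision processes (MDPs). They identify the probability that a decision is harmful through a copula for the potential outcomes, subtract it from the reward, and learn a greedy policy.

Their aim is the safety of individuals, but their guarantee concerns the population mean of the discounted number of harmful decisions. With a single decision, this mean is the share of people harmed. With many decisions it is not, because the same person can be harmed again and again. This article studies how the harm can be distributed across people, and how a policy should be chosen to protect those who receive the most.

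### 1.1. Motivation

Suppose that at each visit a new treatment yields the outcome $0.5$ with certainty. Standard care yields $1$ with probability $0.1$ and $0$ otherwise. The new treatment is much better on average, and it is harmful at 10% of visits. Consider two populations.

- In the first, a patient's response to standard care is drawn afresh at every visit.
- In the second, it stays fixed until standard care is given, and is then drawn afresh.

Every policy produces the same distribution of data in both populations. Now give the new treatment at every visit. In the first population, everyone is harmed about 10% of the time. In the second, 10% of patients are harmed at every visit.

Suppose instead that a coin assigns standard care with a small probability $\varepsilon$ at each visit. We show that in *every* population compatible with these data, the harm frequency then converges in probability to $0.1(1-\varepsilon)$. The policy never has to look at the results of the randomized visits.

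In this example the copula plays no role. In general there is a second obstacle, which randomization does not remove. The copula describes the population, and each individual may have a different one.

### 1.2. Contribution

We work with finitely many states and actions and irreducible dynamics. Beyond the Markov assumptions stated in Section 2, we impose no independence between counterfactual outcomes at different times.

First, we characterize every possible long-run distribution of an individual's harm frequency, for two classes of stationary policies (Theorem 1). If the reference action has positive probability in every state, each individual inherits the population's two marginal outcome laws, but not its copula. Under a deterministic policy, only the marginal of the chosen action is inherited. This gives the sharp bound on the share of individuals harmed more often than a given level.

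Second, we maximize expected return penalized by the worst-case harm to the most harmed fraction $\alpha$ (Theorems 2 and 3). When the potential outcomes have maximal correlation below one, this problem reduces to an ordinary MDP with a modified reward, up to an error $O(T^{-1/3})$. For the example above, no history-dependent policy achieves a smaller order of error, and all deterministic policies fall short by a constant.

Third, for finite outcome sets with full-support joint laws, we find the exact exponential rate at which the worst-case share of heavily harmed individuals vanishes under a stationary policy (Theorem 4).

One consequence concerns Gaussian copulas with $|\rho|<1$. If all but a vanishing share of individuals must be protected, knowing $\rho$ does not increase the attainable long-run return (Proposition 1 and Corollary 2).

### 1.3. Related Work

For a single decision, the bound of Makarov (1981) gives the largest harm probability compatible with two marginals. Kallus (2022) and Wu et al. (2024) study bounds on the fraction harmed. Scauda, Freidling and Zhao (2026) and Jin and Egami (2026) design policies that control harm. The closest work is Li, Wu and Shi (2026), whose one-step definition of harm we adopt. The time-averaged version of their objective is the case $\alpha=1$ of ours.

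Counterfactual analyses of sequential decisions usually assume independent exogenous noise at different stages (Oberst and Sontag, 2019; Lally, Kazemi and Paoletti, 2026; Qi and Xiong, 2026). In our setting, this assumption would force everyone to have the same long-run harm frequency, and no experiment can verify it. Robins and Richardson (2010) discuss such cross-world assumptions. Shahn (2026) works without them to bound a different quantity, the value of an oracle regime. Risk-sensitive RL controls the tail of an observed return (Chow et al., 2015), whereas the variable in our tail is never observed.

We use several known tools. These are conditional value-at-risk (Rockafellar and Uryasev, 2000), capacity-constrained transport (Korman and McCann, 2015), the method of types (Csiszár, 1998), and the splitting of a prior into hidden types (Aumann and Maschler, 1995). Inverse-probability martingales for fixed potential outcomes appear in Auer et al. (2002) and Bojinov and Shephard (2019). The two populations of Section 1.1 are the random-table and stack-of-rewards models of bandit theory (Lattimore and Szepesvári, 2020). Minimax arguments for randomization are classical in experimental design (Wu, 1981). There, randomization protects an estimator, while here it limits what can happen to an individual.

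*Paper Organization.* Section 2 sets up the problem and gives the identification results. Section 3 presents the policy and its guarantees. Section 4 works out two examples, and Section 5 discusses limitations. The proofs are in the Supplementary Material.

## 2. Statistical Framework

The state space $\mathcal X$ and action space $\mathcal A$ are finite. The reference action is labeled $0$. Relabeling actions within each state covers a state-dependent reference.

An individual has an initial state $X_0$ and, for each action sequence $\bar a_t=(a_0,\dots,a_t)$, a real potential outcome $Y_t(\bar a_t)$ and a potential next state $X_{t+1}(\bar a_t)$. A *population* is a joint law of all these potential variables. We observe the ones indexed by the actions actually taken. The observed history is $H_t=(X_0,A_0,Y_0,\dots,X_t)$, and a policy is a sequence of rules $\pi_t(\cdot\mid H_t)$. We abbreviate $Y_t(A_0,\dots,A_{t-1},a)$ to $Y_t(a)$, and similarly write $X_{t+1}(a)$.

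**Assumption 1 (Data Generating Process).**

(a) The law of $X_0$ is given. Under every policy, the law of $(Y_t,X_{t+1})$ given $(H_t,A_t)$ is $K(\cdot\mid X_t,A_t)$. The outcome marginal $P_{x,a}$ of $K(\cdot\mid x,a)$ has finite mean $r(x,a)$.

(b) The state chain is irreducible under every stationary policy.

**Assumption 2 (No Unmeasured Confounders).** Given $H_t$ and all potential variables, $A_t$ has law $\pi_t(\cdot\mid H_t)$.

For a stationary policy $\pi$, let $d^\pi(x,a)$ be its stationary state-action law. Let $\tau\ge1$ bound all expected hitting times between states under all stationary policies. It is finite by compactness. For $\varepsilon>0$, we call a policy *$\varepsilon$-randomized* if it is stationary and $\pi(0\mid x)\ge\varepsilon$ for all $x$.

### 2.1. Counterfactual Harm

Fix a Borel function $h:\mathbb R^2\to[0,1]$ with $h(y,y)=0$. The main example is the harm indicator $h(y,y')=\mathbb I(y<y')$. We write $\nu(h)=\int h\,d\nu$.

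**Definition 1 (Harm Burden).** An individual's harm burden over horizon $T$ is
$$B_T=\frac1T\sum_{t<T}h\{Y_t(A_t),Y_t(0)\}.$$

**Assumption 3 (Copula Model).** Under every policy and for every $a$, the law of $(Y_t(a),Y_t(0))$ given $H_t$ is a specified coupling $C_{X_t,a}$ of $P_{X_t,a}$ and $P_{X_t,0}$.

The usual harm rate is $\mathrm{HR}(x,a)=C_{x,a}(h)$. Our assumptions are strong versions of those in Li, Wu and Shi (2026). The whole outcome law is Markov, and the copula holds given the entire history, under every policy. Our lower bounds therefore also hold under the weaker versions.

Assumptions 1–3 are in force throughout. Let $\mathfrak P$ be the class of populations that satisfy them for the given $K$ and $C$. No experiment distinguishes two members of $\mathfrak P$.

### 2.2. Problem Definition

For $\alpha\in(0,1]$, the mean burden of the most harmed fraction $\alpha$ is
$$\mathrm{CVaR}_\alpha(B_T)=\max\{\mathbb E[ZB_T]:0\le Z\le1/\alpha,\ \mathbb EZ=1\}.$$
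For a penalty $\beta\ge0$, we seek a policy that maximizes
$$J_T(\pi)=\frac1T\,\mathbb E^\pi\sum_{t<T}Y_t-\beta\,\mathrm{Risk}_T(\pi),\qquad\text{where }\ \mathrm{Risk}_T(\pi)=\sup_{\mathfrak P}\mathrm{CVaR}_\alpha(B_T).$$
If $\mathrm{Risk}_T(\pi)\le\delta$, then in every compatible population at most a fraction $\alpha$ of individuals have burden above $\delta$.

### 2.3. Identifiability

**Theorem 1 (Identified Set).** *Let $\pi$ be stationary, and either $\varepsilon$-randomized or deterministic. A law on $[0,1]$ is a weak limit of laws of $B_T$, along some horizons $T\to\infty$ and some populations in $\mathfrak P$, if and only if it is the law of*
$$\sum_{x,a}d^\pi(x,a)\,\nu_{x,a}(h).\tag{1}$$
*Here the $\nu_{x,a}$ are random probability measures with $\mathbb E\nu_{x,a}=C_{x,a}$ such that, almost surely:*

*(a) if $\pi$ is $\varepsilon$-randomized, $\nu_{x,a}$ has marginals $P_{x,a}$ and $P_{x,0}$;*

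*(b) if $\pi$ is deterministic, $\nu_{x,a}$ has first marginal $P_{x,a}$.*

*Each such law is attained by a single population in which $B_T$ converges almost surely.*

The measure $\nu_{x,a}$ is the individual's own joint law of potential outcomes. Averaging it over a subgroup of mass $\alpha$ gives a measure bounded by $C_{x,a}/\alpha$. This leads to the following quantities.

**Definition 2 (Tail Harm Rates).** For $\alpha\in(0,1]$, let
$$\begin{aligned}\mathrm{HR}_\alpha(x,a)&=\max\{\nu(h):\nu\le C_{x,a}/\alpha,\ \nu\text{ has marginals }P_{x,a},P_{x,0}\},\\ \mathrm{HR}^{\det}_\alpha(x,a)&=\max\{\nu(h):\nu\le C_{x,a}/\alpha,\ \nu\text{ has first marginal }P_{x,a}\}.\end{aligned}$$
Their values at $\alpha=0$ are defined as the increasing limits.

The maxima exist because the feasible densities form a weakly compact subset of $L^2(C_{x,a})$. Both rates equal $\mathrm{HR}$ at $\alpha=1$, and both vanish at $a=0$. For the harm indicator, maximizing separately for each value of $Y(a)$ gives
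$$\mathrm{HR}^{\det}_\alpha=\mathbb E\min\big[1,\ \Pr\{Y(a)<Y(0)\mid Y(a)\}/\alpha\big].\tag{2}$$

Let $\Psi_\pi(\alpha)=\sum_{x,a}d^\pi(x,a)\,\mathrm{HR}_\alpha(x,a)$ when $\pi$ is $\varepsilon$-randomized. When $\pi$ is deterministic, use $\mathrm{HR}^{\det}_\alpha$ instead.

**Corollary 1 (Sharp Share).** *For $\pi$ as in Theorem 1 and $\delta\ne\Psi_\pi(0)$,*
$$\lim_{T\to\infty}\ \sup_{\mathfrak P}\Pr(B_T\ge\delta)=\sup\{\alpha\in(0,1]:\Psi_\pi(\alpha)\ge\delta\},$$
*where $\sup\emptyset=0$.*

Thus $\Psi_\pi(0)$ is the threshold above which a burden level can be guaranteed to almost everyone.

**Proposition 1.** *Let $h$ be the harm indicator, and let $a\neq0$. Suppose $C_{x,a}$ is generated by a copula with a continuous positive density on $(0,1)^2$. Then $\mathrm{HR}_0(x,a)$ is the Makarov bound, that is, the supremum of $\nu(h)$ over all couplings of $P_{x,a}$ and $P_{x,0}$. Moreover, $\mathrm{HR}^{\det}_0(x,a)=\Pr\{Y(a)<\operatorname{ess\,sup}Y(0)\}$.*

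Neither threshold involves the copula.

## 3. Individually Safe Policy Learning

### 3.1. Burden-Aware Policy Learning

The method keeps the two-stage form of Li, Wu and Shi (2026). It changes the penalty and adds a randomization step.

> **Algorithm 1.**
> 1. Compute or estimate $\mathrm{HR}_\alpha$, and form the utility $R=r-\beta\,\mathrm{HR}_\alpha$.
> 2. Use any RL method to find a stationary policy $\hat\pi$ with high long-run average utility.
> 3. At each visit, take the reference action with probability $T^{-1/3}$, and otherwise follow $\hat\pi$.

**Assumption 4 (Maximal Correlation).** There is $\rho<1$ such that, under each $C_{x,a}$ with $a\ne0$, all square-integrable $F=F\{Y(a)\}$ and $F'=F'\{Y(0)\}$ satisfy $|\mathrm{Cov}(F,F')|\le\rho\,\mathrm{sd}(F)\,\mathrm{sd}(F')$.

A Gaussian copula with parameter $\pm\rho$ satisfies this condition for arbitrary marginals (Gebelein, 1941). Define, with maxima over stationary policies,
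$$V^*=\max_\pi\sum d^\pi(r-\beta\,\mathrm{HR}_\alpha),\qquad V^{\det}=\max_\pi\sum d^\pi(r-\beta\,\mathrm{HR}^{\det}_\alpha).$$

**Theorem 2 (Regret Bound).** *Let $\alpha\in(0,1)$ and suppose Assumption 4 holds. There is a constant $c_1$, independent of $T$ and of the policies below, with the following properties.*

*(a) Every policy, including history-dependent ones, satisfies $J_T(\pi)\le V^*+c_1/T$.*

*(b) Let $e=V^*-\sum d^{\hat\pi}R$. The output of Algorithm 1 satisfies $J_T\ge V^*-e-c_1T^{-1/3}$.*

*(c) The supremum of $J_T$ over deterministic history-dependent policies is within $c_1T^{-1/2}$ of $V^{\det}$.*

*(d) In the example of Section 1.1, with the harm indicator, $\alpha=0.1$ and $\beta=1$, we have $V^*=0.4$ and $V^{\det}=0.1$. Every policy satisfies $J_T(\pi)\le V^*-0.01\,T^{-1/3}$.*

The term $e$ is the suboptimality of $\hat\pi$ in an ordinary MDP, so existing guarantees for planning and offline learning apply to it. Parts (a) and (b) show that monitoring each patient's history offers no first-order advantage. In part (d), $V^{\det}$ is the value of standard care. In the limit, no deterministic policy improves on standard care, although a randomized one does.

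A uniform error $\epsilon_n$ in the tail harm rates adds at most $2\beta\epsilon_n$ to $e$. The next result controls this error.

**Proposition 2 (Estimation).** *Let $h$ be the harm indicator. Suppose the copula is Gaussian with parameter $\rho\in(-1,1)$, and the marginal distribution functions $F_a,F_0$ at state $x$ are continuous. Let $\hat F_a,\hat F_0$ be distribution functions with uniform errors at most $\zeta\in(0,1)$. Define $\widehat{\mathrm{HR}}_\alpha$ as the largest mass given to $\{(u,v):\hat F_a^{-1}(u)<\hat F_0^{-1}(v)\}$ by a copula measure bounded by $1/\alpha$ times the Gaussian one. Then*
$$|\widehat{\mathrm{HR}}_\alpha-\mathrm{HR}_\alpha|\le\frac{2\zeta\{1+2\sqrt{\log(1/\zeta)}\}}{\alpha\sqrt{1-\rho^2}}.$$

Empirical distribution functions from $n$ independent outcomes per state-action pair have $\zeta=O_p(n^{-1/2})$ (Massart, 1990).

### 3.2. Safety Assurance and Harm Bound

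The next theorem is a finite-horizon safety certificate. It does not require the policy to be nearly optimal.

**Theorem 3 (Harm Bound).** *Let $\alpha\in(0,1)$.*

*(a) Under Assumption 4, every $\varepsilon$-randomized policy satisfies*
$$0\le\mathrm{Risk}_T(\pi)-\frac1T\,\mathbb E^\pi\sum_{t<T}\mathrm{HR}_\alpha(X_t,A_t)\le\frac{15\,(\tau+\varepsilon^{-1/2})}{(1-\rho)\min(\alpha,1-\alpha)\sqrt{\alpha T}}.$$
*The first inequality holds for every policy.*

*(b) Every stationary deterministic policy satisfies*
$$0\le\mathrm{Risk}_T(\pi)-\frac1T\,\mathbb E^\pi\sum_{t<T}\mathrm{HR}^{\det}_\alpha(X_t,A_t)\le\frac{7\tau}{\sqrt{\alpha T}}.$$
*The first inequality holds for every deterministic policy.*

Above $\Psi_\pi(0)$, the share in Corollary 1 tends to zero. We now determine how fast, when each $P_{x,a}$ has a finite support $\mathcal Y_{x,a}$.

Let $\eta$ be a distribution of $(x,w,a,x')$, where $w\in\prod_b\mathcal Y_{x,b}$ lists the potential outcomes and $y=w_a$ is the observed one. Define
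$$I_{\rm obs}(\eta)=\mathbb E_\eta\log\frac{\eta(a,y,x'\mid x)}{\pi(a\mid x)K(y,x'\mid x,a)},\qquad I_{\rm act}(\eta)=\mathbb E_\eta\log\frac{\eta(a\mid x,w)}{\pi(a\mid x)}.$$
Call $\eta$ *balanced* if $x$ and $x'$ have the same marginal law, and set
$$I(\delta)=\min\big\{\max\{I_{\rm obs}(\eta),I_{\rm act}(\eta)\}:\eta\text{ balanced},\ \mathbb E_\eta h(w_a,w_0)\ge\delta\big\},$$
with $\min\emptyset=\infty$.

**Theorem 4 (Exact Tail Exponent).** *Suppose the supports $\mathcal Y_{x,a}$ are finite and, for $a\ne0$, $C_{x,a}$ is positive on $\mathcal Y_{x,a}\times\mathcal Y_{x,0}$. Let $\pi$ be any stationary policy. If $I(\delta')<\infty$ for some $\delta'>\delta$, then*
$$\lim_{T\to\infty}\frac1T\log\,\sup_{\mathfrak P}\Pr(B_T\ge\delta)=-I(\delta).$$
*For the policies of Theorem 1, $I(\delta)>0$ if and only if $\delta>\Psi_\pi(0)$.*

The rate $I_{\rm obs}$ measures how unusual the observed trajectory is. The rate $I_{\rm act}$ measures how unusual the actions are to someone who knows the potential outcomes. The least favorable population makes these two rare events occur together, which is why the exponent takes their maximum. Given full support, the copula does not enter the exponent.

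### 3.3. Further Discussion on the Safe Policy

**A constrained formulation.** For $\alpha\in[0,1)$, let $U_\alpha(\delta)$ be the maximum of $\sum d^\pi r$ over stationary policies with $\sum d^\pi\mathrm{HR}_\alpha\le\delta$. This is a linear program in $d^\pi$.

**Corollary 2.** *Suppose Assumption 4 holds and $\delta>0$.*

*(a) For $\alpha\in(0,1)$, the largest expected average outcome among all policies with $\mathrm{Risk}_T(\pi)\le\delta$ is $U_\alpha(\delta)+O(T^{-1/3})$.*

*(b) Among sequences of policies with $\sup_{\mathfrak P}\Pr(B_T>\delta)\to0$, the largest limiting expected average outcome is $U_0(\delta)$.*

**Hidden carryover.** In Section 1.1, past actions affect outcomes through an unobserved variable. Excluding such effects does not make deterministic policies safe. The following variant is in the spirit of the toy model of Spekkens (2007).

Let $X_0,\xi_t,\xi'_t$ be independent and uniform on the integers modulo 10. In state $x$ at time $t$, treatment yields $0.5$ and leads to state $x-\xi_t+\xi_{t+1}$. Standard care yields $\mathbb I(x=\xi_t)$ and leads to state $\xi'_t$. Past actions now matter only through the observed state.

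By induction, $X_t-\xi_t$ is uniform and independent of $H_t$, and Assumptions 1–3 hold. Continued treatment keeps $X_t-\xi_t$ constant, so 10% of individuals are again harmed at every visit.

## 4. Numerical Illustrations

The values in this section are computed in closed form. Both examples have one state and use the harm indicator.

**Uniform outcomes.** Let $Y(1)\sim\mathrm{Unif}[1/2,1]$ and $Y(0)\sim\mathrm{Unif}[0,1]$ be independent, so that $\mathrm{HR}=1/4$. Conditioning on $Y(0)=v$ gives
$$\mathrm{HR}_\alpha\le\int_{1/2}^1\min\{1,(2v-1)/\alpha\}\,dv=\frac12-\frac\alpha4.$$
To attain this bound, let $2Y(1)-1$ be uniform on $[2v-1-\alpha,\,2v-1]$ modulo 1 when $v>1/2$, and uniform on $[0,1]$ otherwise. By (2), $\mathrm{HR}^{\det}_\alpha$ equals $1-\alpha$ for $\alpha\le1/2$ and $1/(4\alpha)$ otherwise. Corollary 1 gives the following worst-case shares with burden at least $\delta$.

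| $\delta$ | 0.30 | 0.40 | 0.45 | 0.60 | 0.90 |
|---|---|---|---|---|---|
| Markov's inequality from the mean harm | 0.83 | 0.63 | 0.56 | 0.42 | 0.28 |
| Sharp share, always treat | 0.83 | 0.63 | 0.56 | 0.40 | 0.10 |
| Sharp share, treat with probability $1-\varepsilon$, as $\varepsilon\downarrow0$ | 0.80 | 0.40 | 0.20 | 0 | 0 |

**Gaussian outcomes.** Let $Y(1)\sim N(3,1)$ and $Y(0)\sim N(0,1)$ be jointly normal with correlation $0.5$. The harm rate is $\Phi(-3)\approx0.0013$. By Proposition 1, the threshold for protecting almost everyone is $(1-\varepsilon)\,2\Phi(-1.5)\approx0.134(1-\varepsilon)$ when treatment is given with probability $1-\varepsilon$. When treatment is always given, the threshold is $1$.

## 5. Discussion

A small average harm rate does not by itself protect individuals, even when the Markov model and the copula are exactly right. In finite irreducible MDPs satisfying Assumption 4, two changes give asymptotically optimal worst-case protection. The harm rate is replaced by the tail harm rate, and the policy keeps a small probability of taking the reference action.

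The results have several limits. The burden counts one-step harms along the realized trajectory, and does not compare two complete courses of treatment. We use time averages and finite state spaces, so discounting and function approximation are not treated. The $T^{-1/3}$ lower bound is proved for one example, and other models may allow faster rates. The exact exponent is proved only for finite outcome sets.

# Supplementary Material

We use three standard facts about MDPs satisfying Assumption 1(b) (Puterman, 1994, Chapter 8). Let $c(x,a)$ be any reward, and write $Ku(x,a)$ for the expected value of $u$ at the next state.

- **(F1)** The maximum of $\sum d^\pi c$ is attained by a stationary deterministic policy. No policy's expected $T$-step average exceeds it by more than a constant times $1/T$.
- **(F2)** For stationary $\pi$, the equation $\sum_a\pi(a\mid x)(c+Ku)(x,a)=u(x)+\sum d^\pi c$ has a solution $u$. The difference $u(x)-u(x')$ is the expected centered reward collected from $x$ until $x'$ is hit. Hence $\max u-\min u\le2\tau\|c\|_\infty$.
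- **(F3)** The laws $d^\pi$ form a polytope, and $\pi(a\mid x)=d^\pi(x,a)/\sum_b d^\pi(x,b)$.

## S1. Two Lemmas for the Upper Bounds

**Lemma S1 (Averaging).** *Let $\pi$ be stationary. Let $\varphi_{x,a}$ and $\psi_{x,a}$ have mean zero and variance at most $\sigma^2$ under $P_{x,a}$ and $P_{x,0}$ respectively, with $\psi_{x,0}=0$. In every population in $\mathfrak P$:*

*(i) $\|\sum_{t<T}\{c(X_t,A_t)-\sum d^\pi c\}\|_2\le6\tau\|c\|_\infty\sqrt T$;*

*(ii) $\|\sum_{t<T}\varphi_{X_t,A_t}(Y_t)\|_2\le\sigma\sqrt T$;*

*(iii) if $\pi$ is $\varepsilon$-randomized, $\|\sum_{t<T}\psi_{X_t,A_t}\{Y_t(0)\}\|_2\le3\sigma\sqrt{T/\varepsilon}$.*

*Proof.* For (i), add $u(X_{t+1})-u(X_t)$ to each term, with $u$ from (F2). The new terms are martingale differences bounded by $4\tau\|c\|_\infty$, and the sum changes by at most $2\tau\|c\|_\infty$. The terms in (ii) are martingale differences for the observed histories.

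For (iii), put $\bar\psi_x=\sum_a\pi(a\mid x)\psi_{x,a}$ and
$$D_t=\frac{\mathbb I(A_t=0)}{\pi(0\mid X_t)}\,\bar\psi_{X_t}\{Y_t(0)\},\qquad D'_t=\psi_{X_t,A_t}\{Y_t(0)\}-D_t.$$
The variable $D_t$ is a function of $H_{t+1}$. By Assumption 1, $\mathbb E[D_t\mid H_t]=0$ and $\mathbb ED_t^2\le\sigma^2/\varepsilon$.

Let $\mathcal G_t$ be generated by all potential variables and $A_0,\dots,A_{t-1}$. Then $D'_t$ is $\mathcal G_{t+1}$-measurable, and Assumption 2 gives $\mathbb E[D'_t\mid\mathcal G_t]=0$. The two terms of $D'_t$ are never both nonzero, so $\mathbb E(D'_t)^2\le2\sigma^2/\varepsilon$.

Thus $\sum D_t$ and $\sum D'_t$ are martingales, for two different filtrations. The triangle inequality gives the bound $(1+\sqrt2)\sigma\sqrt{T/\varepsilon}$. $\square$

**Lemma S2 (Dual Potentials).** *Let $\alpha\in(0,1)$, $a\ne0$ and $(Y,Y')\sim C_{x,a}$, and suppose Assumption 4 holds. Put $\bar\alpha=\min(\alpha,1-\alpha)$ and $L=1/\{\bar\alpha(1-\rho)\}$. For every $\iota>0$ there are $\varphi=\varphi(Y)$ and $\psi=\psi(Y')$ such that*
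$$\mathbb E(\varphi+\psi)+\alpha^{-1}\mathbb E(h-\varphi-\psi)_+\le\mathrm{HR}_\alpha(x,a)+\iota,$$
*with $|\mathbb E(\varphi+\psi)|\le L$ and $\|\varphi\|_2,\|\psi\|_2\le5L$.*

*Proof.* We use the quadratic penalization of Korman, McCann and Seis (2015). For $\kappa>0$, let $f=f(Y,Y')\in[0,1]$ maximize
$$\mathbb E[fh]-\frac1{2\kappa}\Big(\|\mathbb E[f\mid Y]-\alpha\|_2^2+\|\mathbb E[f\mid Y']-\alpha\|_2^2\Big).$$
A maximizer exists by concavity and weak compactness. Set $\varphi=(\mathbb E[f\mid Y]-\alpha)/\kappa$ and $\psi=(\mathbb E[f\mid Y']-\alpha)/\kappa$. These functions are bounded and have equal means.

Optimality gives $f=1$ where $h>\varphi+\psi$, and $f=0$ where $h<\varphi+\psi$. Hence
$$\alpha\,\mathbb E(\varphi+\psi)+\mathbb E(h-\varphi-\psi)_+=\mathbb E[fh]-\kappa\,\mathbb E(\varphi^2+\psi^2)\le\mathbb E[fh].$$
Comparison with $f\equiv\alpha$ shows that the two squared norms in the penalty sum to at most $2\kappa$. So every weak limit of $f/\alpha$ as $\kappa\to0$ is a feasible density in Definition 2. Therefore $\limsup\mathbb E[fh]\le\alpha\,\mathrm{HR}_\alpha$, which proves the first claim for small $\kappa$.

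It remains to bound the potentials uniformly in $\kappa$. Let $\tilde{\mathbb E}$ denote expectation when $Y$ and $Y'$ are independent with the same marginals. We first show that
$$\mathbb E|F(Y)-F'(Y')|\ge(1-\rho)\,\tilde{\mathbb E}|F(Y)-F'(Y')|.\tag{S1}$$
For indicators with means $p$ and $q$, the left side is $p(1-q)+q(1-p)-2\,\mathrm{Cov}(F,F')$. Assumption 4 and the arithmetic-geometric mean inequality give $2\,\mathrm{Cov}(F,F')\le\rho\{p(1-q)+q(1-p)\}$. Integrating over level sets proves (S1).

Let $G$ be odd and increasing, and put $S=G(\varphi)+G(\psi)$. Then
$$\mathbb E[(f-\alpha)S]=\kappa\,\mathbb E[\varphi G(\varphi)+\psi G(\psi)]\ge0.$$
The variable $S$ has the sign of $\varphi+\psi$. Outside the event $E=\{0\le\varphi+\psi\le1\}$, the optimality conditions therefore give $(f-\alpha)S\le-\bar\alpha|S|$. On $E$, we have $(f-\alpha)S\le(1-\bar\alpha)|S|$. Thus $\bar\alpha\,\mathbb E|S|\le\mathbb E[|S|;E]$, and (S1) yields
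$$\tilde{\mathbb E}|S|\le L\,\mathbb E[|S|;E].$$

Take $G(u)=u$. Then $\tilde{\mathbb E}|\varphi+\psi|\le L$. Since the means are equal, Jensen's inequality gives $|\mathbb E\varphi|=|\mathbb E\psi|\le L/2$ and then $\mathbb E|\varphi|,\mathbb E|\psi|\le2L$.

Next take $G(u)=u|u|$. On $E$ we have $|S|\le|\varphi|+|\psi|$, so $\tilde{\mathbb E}|S|\le4L^2$. The event $\{|\psi|\le4L\}$ has probability at least $1/2$, and on it $|S|\ge\varphi^2-16L^2$. Independence under $\tilde{\mathbb E}$ gives $\mathbb E\varphi^2\le24L^2$. The same argument applies to $\psi$. $\square$

## S2. Two Constructions for the Lower Bounds

We build populations recursively on the tree of action sequences. At each node, we use fresh randomness to draw the vector $V_t=(Y_t(a),X_{t+1}(a))_{a\in\mathcal A}$.

The *default law* $\Gamma_x$ draws $Y(0)$ from $P_{x,0}$. It then draws each $Y(a)$ given $Y(0)$ according to $C_{x,a}$, and each next state given the corresponding outcome according to $K$. These draws are conditionally independent across actions.

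**Lemma S3 (Fixed Traits).** *Let $\nu=(\nu_{x,a})$ be random probability measures with $\mathbb E\nu_{x,a}=C_{x,a}$. Consider the following property of a population carrying the trait $\nu$:*

*$(\ast)$ The observed trajectory is independent of $\nu$. Given $\nu$, $H_t$, $A_t$ and $V_0,\dots,V_{t-1}$, the pair $(Y_t(A_t),Y_t(0))$ has law $\nu_{X_t,A_t}$.*

*(a) If each $\nu_{x,a}$ has marginals $P_{x,a}$ and $P_{x,0}$, then one population in $\mathfrak P$ satisfies $(\ast)$ under every policy.*

*(b) If each $\nu_{x,a}$ has first marginal $P_{x,a}$, then for every deterministic policy $\pi$ some population in $\mathfrak P$ satisfies $(\ast)$ under $\pi$.*

*Proof.* Draw $\nu$ at time zero, independently of $X_0$.

For (a), use the default construction with $\nu_{x,a}$ in place of $C_{x,a}$. Every action has observed kernel $K$ whatever $\nu$ is. Hence $\nu$ is independent of $H_t$, and averaging over $\nu$ verifies Assumption 3.

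For (b), suppose all past actions agree with $\pi$ and that $\pi$ now prescribes $a\ne0$. Draw $(Y(a),Y(0))$ from $\nu_{x,a}$, and draw the remaining coordinates from their conditional law under $\Gamma_x$. At every other history use $\Gamma_x$.

As long as the actions agree with $\pi$, the observed kernel is $K$ whatever $\nu$ is. So $\nu$ retains its prior law given any such history. Consequently $V_t$ has law $\Gamma_{X_t}$ given $H_t$ at every history, and the population is in $\mathfrak P$. $\square$

The *two-type trait* takes the value $\nu^*$ with probability $\alpha$, where $\nu^*_{x,a}$ is a maximizer in Definition 2. Otherwise it takes the value $(C-\alpha\nu^*)/(1-\alpha)$. Both values satisfy the relevant marginal constraints.

**Lemma S4 (Planting a Subgroup).** *Suppose the outcome supports are finite. Mark individuals at time zero, independently of $X_0$. Marks may later be removed by a rule depending on the past and on fresh randomness. Let $\lambda_t=\Pr(\text{marked at }t\mid H_t)$.*

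*Let marked individuals draw $V_t$ from a law $\Lambda_t$ determined by $H_t$. Let the others draw it from $(\Gamma_{X_t}-\lambda_t\Lambda_t)/(1-\lambda_t)$. If $\lambda_t<1$ and $\lambda_t\Lambda_t\le\Gamma_{X_t}$ at every history, this defines a population in $\mathfrak P$.*

*Proof.* Compute $\lambda_t$ recursively under each fixed action sequence. By Assumption 2, a policy's action probabilities cancel in Bayes' formula, so the same $\lambda_t$ is the posterior under every policy. Hence $V_t$ has law $\Gamma_{X_t}$ given $H_t$. $\square$

## S3. Proofs for Section 2

**Proof of Theorem 1.** For sufficiency, use Lemma S3. The variables $h\{Y_t(A_t),Y_t(0)\}-\nu_{X_t,A_t}(h)$ are bounded martingale differences, and the state-action frequencies converge to $d^\pi$. So $B_T$ converges almost surely to (1).

For necessity, take a sequence of horizons and populations along which $B_T$ converges in law. For $a\ne0$ with $d^\pi(x,a)>0$, define
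$$\hat\nu_{x,a}=\frac1{T\,d^\pi(x,a)}\sum_{t<T}\mathbb I(X_t=x,A_t=a)\,\delta_{(Y_t(a),Y_t(0))}.$$
These random measures have bounded mass. By Assumptions 2 and 3, $\mathbb E\hat\nu_{x,a}=\{1+o(1)\}C_{x,a}$. They are therefore tight. Along a subsequence they converge jointly in law to random measures $\nu_{x,a}$ with mean $C_{x,a}$. Set $\nu_{x,a}=C_{x,a}$ for the remaining pairs.

By Lemma S1(i) and (ii), the $\hat\nu_{x,a}$-integral of any bounded continuous function of the first coordinate converges in $L^2$ to its $P_{x,a}$-integral. Applying this to a countable determining class shows that $\nu_{x,a}$ has first marginal $P_{x,a}$ almost surely. If $\pi$ is $\varepsilon$-randomized, Lemma S1(iii) identifies the second marginal in the same way.

Finally, $B_T=\sum d^\pi\hat\nu(h)$. For $\iota>0$, choose a bounded continuous $h'$ within $\iota$ of $h$ in every $L^1(C_{x,a})$. Then $\mathbb E|\nu_{x,a}(h-h')|\le\iota$, and $\mathbb E|\hat\nu_{x,a}(h-h')|\le2\iota$ for large $T$. Letting $\iota\to0$ shows that $B_T$ converges in law to (1). $\square$

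**Proof of Corollary 1.** Choose horizons and populations that approach the limit superior, and pass to a subsequence along which $B_T$ converges in law to (1). Let $E$ be the event that (1) is at least $\delta$, and let $\alpha=\Pr(E)$. By the portmanteau theorem, the limit superior is at most $\alpha$. If $\alpha>0$, then $\mathbb E[\nu_{x,a}\mid E]$ is feasible in Definition 2, so $\Psi_\pi(\alpha)\ge\delta$. This proves the upper bound, and settles the case $\delta>\Psi_\pi(0)$.

If $\Psi_\pi(\alpha)>\delta$, the two-type trait shows that the limit inferior is at least $\alpha$. The function $\alpha\mapsto\alpha\{\Psi_\pi(\alpha)-\delta\}$ is concave, because the constraints on the measure $\alpha\nu$ are linear in that measure and $\alpha$. When $\delta<\Psi_\pi(0)$, this function is positive near zero. The sets where it is positive and where it is nonnegative then have the same supremum. $\square$

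**Proof of Proposition 1.** The law $C_{x,a}$ is equivalent to the product of its marginals, so letting $\alpha\downarrow0$ in (2) proves the second claim.

For the first claim, the Makarov bound is clearly an upper bound. Let $D=\{(u,v):F_a^{-1}(u)<F_0^{-1}(v)\}$. Every coupling is the image of a copula measure $\nu$ under the two quantile functions. Let $\nu_k$ spread the mass of $\nu$ uniformly within each cell of the $k\times k$ grid. Then $\nu_k$ is a copula measure with bounded density, and $\nu_k\to\nu$ weakly. The set $D$ differs from its interior only on countably many horizontal and vertical lines, which are null for every copula. Hence $\liminf\nu_k(D)\ge\nu(D)$.

Let $g$ be the given copula density and $Q=[\iota,1-\iota]^2$. Let $m_1,m_2\le1$ be the marginal densities of $g\,\mathbb I_Q$. The measure $m_1(u)m_2(v)\nu_k$ has marginal densities at most $m_1$ and $m_2$. Add to it the product of the two marginal deficits divided by their common mass, if that mass is positive. Then add $g\,\mathbb I_{Q^c}$.

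The result is a copula measure. Its density relative to $g$ is bounded, since $g$ is bounded below on $Q$. Its image is therefore feasible in Definition 2 for small $\alpha$. It gives $D$ mass at least $\nu_k(D)-\int(1-m_1)-\int(1-m_2)\ge\nu_k(D)-8\iota$. Let $\iota\to0$ and then $k\to\infty$. $\square$

## S4. Proofs of the Policy Guarantees

**Proof of Theorem 3.** For the lower bounds, apply Lemma S3 to the two-type trait. Let $Z$ be $1/\alpha$ times the indicator of the type $\nu^*$. By $(\ast)$, $\mathbb E[ZB_T]$ is exactly the expected average of the relevant tail harm rate.

For the upper bound in (a), take the potentials of Lemma S2 for each $(x,a)$ with $a\ne0$. Let $c(x,a)$ be the sum of their means, and let $\varphi_{x,a},\psi_{x,a}$ be their centered versions. Set all three to zero for $a=0$. Write $h_t=h\{Y_t(A_t),Y_t(0)\}$ and
$$S_t=c(X_t,A_t)+\varphi_{X_t,A_t}(Y_t)+\psi_{X_t,A_t}\{Y_t(0)\}.$$

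Let $0\le Z\le1/\alpha$ with $\mathbb EZ=1$, so that $\|Z\|_2\le\alpha^{-1/2}$. Since $h_t\le S_t+(h_t-S_t)_+$, the Cauchy–Schwarz inequality gives
$$\mathbb E[ZB_T]\le\frac1T\sum_{t<T}\mathbb E\Big[S_t+\frac{(h_t-S_t)_+}{\alpha}\Big]+\frac{\mathrm{sd}(\sum_{t<T}S_t)}{T\sqrt\alpha}.$$
Given $(X_t,A_t)$, the outcome pair has law $C_{X_t,A_t}$. So the $t$-th expectation is at most $\mathbb E\,\mathrm{HR}_\alpha(X_t,A_t)+\iota$. By Lemma S1, the standard deviation is at most
$$(6\tau L+5L+15L\varepsilon^{-1/2})\sqrt T\le15L(\tau+\varepsilon^{-1/2})\sqrt T.$$
Letting $\iota\to0$ proves (a).

For (b), take $\psi=0$ and let $\varphi(Y)\in[0,1]$ be a conditional $(1-\alpha)$-quantile of $h$ given $Y$. There is $f\in[0,1]$ with $\mathbb E[f\mid Y]=\alpha$, equal to $1$ where $h>\varphi$ and to $0$ where $h<\varphi$. Then
$$\mathbb E\varphi+\alpha^{-1}\mathbb E(h-\varphi)_+=\alpha^{-1}\mathbb E[fh]\le\mathrm{HR}^{\det}_\alpha.$$
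Repeat the preceding argument. Lemma S1(iii) is not needed, and the standard deviation is at most $(6\tau+1)\sqrt T$. $\square$

**Proof of Theorem 2.** Part (a) follows from the lower bound in Theorem 3(a) and (F1). Part (c) follows from both bounds in Theorem 3(b), together with (F1) and (F2).

For (b), let $\pi$ be the output and $\varepsilon=T^{-1/3}$. Let $u$ solve (F2) for $\hat\pi$ and $R$. Stationarity gives
$$\sum d^\pi R-\sum d^{\hat\pi}R=\sum d^\pi\Big(R+Ku-u-\sum d^{\hat\pi}R\Big).$$
The bracket is bounded uniformly in $\hat\pi$ and averages to zero under $\hat\pi(\cdot\mid x)$. The difference is therefore $O(\varepsilon)$. By (F2) and Theorem 3(a),
$$J_T(\pi)\ge V^*-e-O\{\varepsilon+(\varepsilon T)^{-1/2}\},$$
which proves (b).

For (d), the outcome under treatment is constant, so there is only one coupling and $\mathrm{HR}_\alpha=0.1$. Formula (2) gives $\mathrm{HR}^{\det}_\alpha=1$. Hence $V^*=0.4$ and $V^{\det}=0.1$.

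Fix any policy. Let $N$ be its number of reference actions and $n_0=\mathbb EN$, which is the same in all populations. Put $\kappa=0.02/\sqrt{n_0+1}$.

Apply Lemma S4 with $\lambda_0=0.1$ and no removal of marks. Marked individuals draw $Y_t(0)\sim\mathrm{Bernoulli}(0.1+\kappa)$ until the first time that $\lambda_t\ge0.15$. After that they use the default law, so $\lambda_t$ stays constant. One step multiplies $\lambda_t$ by at most $1.2$. Hence $\lambda_t\le0.18$ throughout, and the conditions of the lemma hold.

The martingale $\lambda_t$ moves only at reference actions taken before the threshold is reached. Each such move has conditional variance $\lambda_t^2\kappa^2/0.09\le\kappa^2/4$. By Chebyshev's inequality, the threshold is reached by time $T$ with probability at most
$$\frac{\kappa^2n_0/4}{0.05^2}\le0.04.$$

Conditioning on the mark multiplies the probability of each observed history by $\lambda_T/0.1\le2$. Among marked individuals, the threshold is therefore reached with probability at most $0.08$, and the mean of $N$ is at most $2n_0$. It follows that
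$$\mathrm{Risk}_T(\pi)\ge\mathbb E[B_T\mid\text{marked}]\ge0.1\Big(1-\frac{2n_0}T\Big)+\kappa\Big(0.92-\frac{2n_0}T\Big).$$
The expected average outcome is $0.5-0.4n_0/T$. Thus
$$V^*-J_T(\pi)\ge\frac{0.16\,n_0}T+\frac{0.018}{\sqrt{n_0+1}}.$$
If $n_0\ge T^{2/3}$, the first term exceeds $0.01\,T^{-1/3}$. Otherwise the second does. $\square$

**Proof of Proposition 2.** With continuous marginals, $\mathrm{HR}_\alpha$ is given by the same maximization as $\widehat{\mathrm{HR}}_\alpha$, with the true quantile functions. The error is thus at most $1/\alpha$ times the Gaussian copula measure of the symmetric difference of the two harm regions.

Replace one marginal at a time. Each replacement changes the region by a set whose sections in one coordinate direction have length at most $\zeta$. By symmetry, consider sections with $u$ fixed. Put $s=\sqrt{1-\rho^2}$. The copula density is at most $s^{-1}\exp\{\Phi^{-1}(u)^2/2\}$. With $Z$ standard normal and $b=\sqrt{2\log(1/\zeta)}$, the set has measure at most
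$$\mathbb E\min\{1,\zeta s^{-1}e^{Z^2/2}\}\le\Pr(|Z|>b)+\frac{2b\zeta}{s\sqrt{2\pi}}\le\frac\zeta s\big\{1+2\sqrt{\log(1/\zeta)}\big\}.$$
Adding the two contributions proves the claim. $\square$

**Proof of Corollary 2.** By (F3) and linear programming duality, there is $\beta\ge0$ for which $U_\alpha(\delta)=V^*+\beta\delta$. Theorem 2(a) then gives, for every policy,
$$\frac1T\,\mathbb E^\pi\sum_{t<T}Y_t\le U_\alpha(\delta)+\beta\{\mathrm{Risk}_T(\pi)-\delta\}+O(1/T).\tag{S2}$$

Let $d^*$ solve the linear program, and let $d^0$ be the stationary law of the reference policy. The policy with stationary law $(1-\varepsilon)d^*+\varepsilon d^0$ takes the reference action with probability at least $\varepsilon\min_xd^0(x,0)$ in every state. By (F2) and Theorem 3(a), its risk is at most $(1-\varepsilon)\delta+O\{(\varepsilon T)^{-1/2}\}$. This is at most $\delta$ when $\varepsilon$ is a large enough multiple of $T^{-1/3}$. Its loss in outcome is $O(\varepsilon)$, which proves (a).

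For (b), suppose $\sup_{\mathfrak P}\Pr(B_T>\delta)\to0$. Then $\mathrm{Risk}_T\le\delta+o(1)$ for each fixed $\alpha$. By (S2), the limiting outcome is at most $U_\alpha(\delta)$, which decreases to $U_0(\delta)$ as $\alpha\downarrow0$ by compactness.

Conversely, apply the same mixture to a solution for $\alpha=0$. It has $\Psi_\pi(0)\le(1-\varepsilon)\delta$, so Corollary 1 gives $\sup_{\mathfrak P}\Pr(B_T>\delta)\to0$. Let $\varepsilon\to0$ sufficiently slowly with $T$. $\square$

## S5. Proof of Theorem 4

Write $W_t=(Y_t(a))_a$, and call $(X_t,W_t,A_t,X_{t+1})$ the *record* at time $t$. Both $I_{\rm obs}$ and $I_{\rm act}$ are conditional relative entropies, so they are convex and lower semicontinuous.

**Upper bound.** Fix a possible empirical law $\eta$ of $T$ records. Define its conditional laws arbitrarily where they are undetermined, and consider
$$\prod_{t<T}\frac{\eta(A_t,Y_t,X_{t+1}\mid X_t)}{\pi(A_t\mid X_t)K(Y_t,X_{t+1}\mid X_t,A_t)}\qquad\text{and}\qquad\prod_{t<T}\frac{\eta(A_t\mid X_t,W_t)}{\pi(A_t\mid X_t)}.$$
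The first product is a supermartingale for the observed histories. The second is a supermartingale for the filtration $\mathcal G_t$ of Lemma S1. Both have mean at most one.

When the empirical law is $\eta$, the products equal $e^{TI_{\rm obs}(\eta)}$ and $e^{TI_{\rm act}(\eta)}$. In every population, this event therefore has probability at most $\exp[-T\max\{I_{\rm obs}(\eta),I_{\rm act}(\eta)\}]$.

There are polynomially many empirical laws, and the two state marginals of each differ by at most $1/T$. A union bound, compactness and lower semicontinuity show that the limit superior is at most $-I(\delta)$.

**Lower bound.** By convexity and the hypothesis on $\delta'$, it suffices to prove the bound $-J$ for each balanced $\eta$ with $\mathbb E_\eta h>\delta$ and $J=\max\{I_{\rm obs}(\eta),I_{\rm act}(\eta)\}<\infty$.

Mix $\eta$ with a small amount of the stationary record law of the default population, for which both rates vanish. This preserves $\mathbb E_\eta h>\delta$ and increases neither rate. We may therefore assume that the state chain generated by $\eta(w,a,x'\mid x)$ is irreducible. Let $Q_x$ be the law of its first $n$ records, started from $x$.

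Choose $\iota>0$ with $\mathbb E_\eta h-\iota>\delta$. Let $G$ be the set of blocks of $n$ records that have positive probability under this chain and satisfy two conditions:

- the average harm is at least $\mathbb E_\eta h-\iota$;
- each of the two log ratios defining $I_{\rm obs}$ and $I_{\rm act}$ has average at most $J+\iota$.

By the ergodic theorem, $Q_x(G)\ge1/2$ for all $x$ once $n$ is large.

We now apply Lemma S4. A marked individual in state $x$ draws $W$ from $\eta(w\mid x)$. For each action $a$, it draws the next state from $\eta(x'\mid x,w,a)$, using the default rule where this is undefined. This law is supported within the support of $\Gamma_x$, by positivity of $C$ and finiteness of $I_{\rm obs}$. It is therefore at most $M\Gamma_x$ for some constant $M\ge1$. Set $\lambda_0=M^{-n}/2$.

Divide time into blocks of length $n$. For an observed block $o$ starting from $x$, let $p(o)$ be its probability under $\pi$ and $K$. Let $q(o)$ be the probability that a marked individual following $\pi$ produces a block in $G$ with observed part $o$. At the end of each block, remove the mark if the block is not in $G$. Otherwise keep it with probability $\min\{1,p(o)/q(o)\}$.

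Over a complete block, $\lambda_t$ is multiplied by $\min\{q(o),p(o)\}/p(o)\le1$, or by zero if $q(o)=0$. This holds under every policy, because action probabilities cancel in the ratio. Within a block, each step multiplies $\lambda_t$ by at most $M$. Thus $\lambda_t\le1/(2M)$ before every draw, and Lemma S4 gives a population in $\mathfrak P$.

Under $\pi$, the likelihood ratio of $Q_x$ to the law of a marked individual's block is $\prod_t\eta(a_t\mid x_t,w_t)/\pi(a_t\mid x_t)$. Likewise, $Q_x(o)/p(o)$ is the product of the ratios defining $I_{\rm obs}$. By the definition of $G$, both $q(o)$ and $p(o)$ are at least $e^{-n(J+\iota)}Q_x(o,G)$. Whatever the past, a mark therefore survives the block with probability
$$\sum_o\min\{q(o),p(o)\}\ge\tfrac12e^{-n(J+\iota)}.$$

For large $T$, an individual whose mark survives $\lfloor T/n\rfloor$ blocks has $B_T\ge\delta$. Hence
$$\liminf_{T\to\infty}\frac1T\log\,\sup_{\mathfrak P}\Pr(B_T\ge\delta)\ge-J-\iota-\frac{\log2}n.$$
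Let $n\to\infty$ and then $\iota\to0$.

**Positivity.** We have $I_{\rm act}(\eta)=0$ exactly when $a$ has law $\pi(\cdot\mid x)$ given $(x,w)$. For such a balanced $\eta$, the condition $I_{\rm obs}(\eta)=0$ forces the state-action law to be $d^\pi$. It also forces $w_a$ to have law $P_{x,a}$ given $x$ whenever $\pi(a\mid x)>0$.

By positivity of $C$, the capacity constraints in Definition 2 are inactive for small $\alpha$. For the policies of Theorem 1, zero rates thus imply $\mathbb E_\eta h\le\Psi_\pi(0)$. Equality is attained by the stationary record law of the type $\nu^*$ in Lemma S3, for small $\alpha$. The minimum defining $I(\delta)$ is attained whenever it is finite, so $I(\delta)>0$ exactly when $\delta>\Psi_\pi(0)$. $\square$
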